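# Passing Prices, Keeping Memories: Optimal Workflow Learning with Keyed Private Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In the interface-constrained model of Li et al. (2026), an agent's private state is frozen between its activations, and whatever that state hides from other agents is counted as approximation error. We ask whether this error is necessary. It is not, for finite workflows with *keyed* memory: each agent keeps a separate private state for each kind of artifact it receives, and can steer that state between any two values. The Bellman equation on the exponentially large joint space then has an exact additive solution, made of public prices and private potentials. A decentralized policy comes within a constant, independent of the number of tasks, of a controller that sees every memory.

We also determine the cost of learning when memories persist across $T$ tasks. Suppose there are $K$ agent–artifact pairs and $n$ local state–action pairs, each invocation ends the task with probability at least $1/H$, and the potentials have a known span bound $B$. An algorithm that passes one scalar per handoff has regret
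$$\widetilde O\Big(\sqrt{nT\,\big(1+B\min\{\sqrt H,K\}\big)}\Big),$$
plus a term polylogarithmic in $T$. For $H\ge4$ and large $n$ and $T$, a matching lower bound holds even for centralized learners. The leading term is horizon-free without memory. With memory it can carry a factor $H^{1/4}$.

## 1 Introduction

Li et al. [1] model a multi-agent workflow as an interface-constrained semi-Markov decision process (IC-SMDP). One agent acts at a time and hands an artifact to the next. Their algorithm, IC-$Q$, returns one scalar to the predecessor at each handoff.

The model has a feature that their analysis does not exploit: an inactive agent's private state does not move. Caches, quotas and scratchpads can behave this way. Their guarantee has an approximate information state (AIS) term, which is small when local observations nearly determine rewards and transitions. It can be as large as the value itself when private state matters.

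We ask the following question. *When private memories strongly affect the outcome, can one scalar per handoff still match a controller that sees all of them, and how quickly can this be learned?*

We answer it for keyed memory. The right scalar is the successor's long-run *price*, from which the effect of its current memory has been removed. Each agent accounts for its own memory privately.

**Why existing results do not settle the question.** Four lines of work are close.

- *Walks with local memory.* Holroyd and Propp [2] analyze rotor walks through a potential that adds a function of the walker's position to one term per rotor. Our additive solution is a controlled, stochastic version of their idea. Kaiser, Levine and Sava-Huss [3] describe the stationary behavior of walks with Markovian local memory; see also abelian networks [4]. These works involve neither control nor learning. With choices, exact reachability for a single rotor walk is NP-complete [5].
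- *Bandits and decentralized control.* Rested bandits [6, 7] also freeze inactive components, but a central player chooses freely among them. General decentralized control is NEXP-hard [8]. Additive value functions are a standard approximation for weakly coupled problems [9]. Here they are exact.
- *Factored MDPs.* Regret bounds for factored models [10, 11] use a central observer and a planning oracle. They depend on parameters of the joint process.
- *Tabular regret.* Optimal rates are known for average-reward MDPs [12–15] and for episodic MDPs with total reward at most one [16]. Applied directly, they scale with the joint state space.

**Contributions.** All three results concern finite workflows with keyed memory under Assumption 1.

- *Exact separation.* The Bellman equation has an additive solution, and its prices solve a linear program with $n$ constraints. Decentralization costs at most the sum of the spans of the potentials, for any number of tasks (Theorem 1).
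- *Decentralized learning.* Given the span bound, passing one price per handoff achieves the regret in the abstract, with no AIS term and no mixing assumption (Theorem 2).
- *A matching lower bound.* The leading term is optimal up to logarithms, including its dependence on the horizon (Theorem 3).

## 2 Workflows with Keyed Memory

### 2.1 Formal framework

**States.** A *port* is a pair consisting of an agent and a kind of incoming artifact. The set $\mathcal S$ of ports has size $K$. Port $s$ has a finite memory space $\mathcal L_s$ and a finite action set $\mathcal A_s$. An action includes the choice of successor. *Keyed* means that different ports have different memories.

A *row* is a triple $z=(s,\ell,a)$. We write $n=\sum_s|\mathcal L_s||\mathcal A_s|$ and $L=\max_s|\mathcal L_s|$.

**Transitions.** A task starts at a port drawn independently from $\rho$. If port $s$ is invoked with memory $\ell$ and takes action $a$, an outcome
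$$(s',\ell')\sim P_z,\qquad s'\in\mathcal S\cup\{\mathsf{success},\mathsf{failure}\},\quad \ell'\in\mathcal L_s,$$
is drawn. The port's memory becomes $\ell'$, and all other memories stay fixed. The task passes to $s'$, or ends if $s'$ is terminal. The next task inherits the memories.

**Observations.** A port sees its own memory, actions and outcomes. An *omniscient* controller knows all kernels and sees the entire history, including every memory.

**Objective.** Let $\mathrm{OPT}(T)$ be the largest expected number of successes that an omniscient controller achieves in $T$ tasks from the given initial memories. The regret $\mathrm{Reg}(T)$ of a controller is $\mathrm{OPT}(T)$ minus its own expected number of successes.

**Relation to the IC-SMDP.** Take the latent state of [1] to be trivial, and let an agent's private state list the memories of its ports. For primitive rewards in $[0,1]$, end the task after each primitive step with probability $1-\gamma$. When it ends, declare success with probability equal to that step's reward. The success probability is then $1-\gamma$ times the infinite-horizon discounted return.

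In [1], private states are redrawn for each episode. Theorem 1 with $T=1$ covers that convention. Our learning results concern persistent memories.

### 2.2 Additive structure

**Assumption 1.**

1. Every row ends the task with probability at least $1/H$.
2. Every memory is communicating: through its own actions, port $s$ can move its memory from any value to any other in at most $D_s<\infty$ invocations in expectation.

Extend each price vector $v\in\mathbb R^{\mathcal S}$ by $v(\mathsf{success})=1$ and $v(\mathsf{failure})=0$. Consider the system
$$v(s)+h_s(\ell)=\max_{a\in\mathcal A_s}\ \mathbb E_{(s',\ell')\sim P_{(s,\ell,a)}}\big[v(s')+h_s(\ell')\big]\qquad\text{for all }s,\ell. \tag{1}$$
We call $h_s$ the *potential* of port $s$, and write $\mathrm{sp}(h_s)=\max h_s-\min h_s$. On the right, the price belongs to the successor, while the potential belongs to the port that has just acted.

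Equation (1) is the Bellman equation for the joint function $v(s)+\sum_u h_u(\ell_u)$. The terms of the inactive ports cancel because their memories are frozen.

For a solution $(v^\star,h^\star)$, put $f_s^\star(s',\ell')=v^\star(s')+h^\star_s(\ell')$. The *gap* of row $z=(s,\ell,a)$ is
$$\Delta(z)=v^\star(s)+h^\star_s(\ell)-P_zf^\star_s\ \ge 0.$$

**Theorem 1 (Exact separation).** *Consider a finite workflow with keyed memory satisfying Assumption 1.*

*(a) System (1) has a solution. The price vector $v^\star$ is unique and lies in $[0,1]^{\mathcal S}$, and $\mathrm{sp}(h_s^\star)\le D_s$. The prices minimize $\sum_s v(s)$ subject to the $n$ linear inequalities $v(s)+h_s(\ell)\ge P_z[v(s')+h_s(\ell')]$.*

*(b) Let $S=\sum_s\mathrm{sp}(h^\star_s)$. For every $T$, all initial memories and every controller, with $z_t$ the row used at step $t$,*
$$\big|\mathrm{OPT}(T)-T\rho\cdot v^\star\big|\le S,\qquad \Big|\mathrm{Reg}(T)-\mathbb E\sum_t\Delta(z_t)\Big|\le S.$$
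*In particular, if each port chooses a maximizing action in (1), then $\mathrm{Reg}(T)\le S$ for all $T$.*

The proof is in Appendix A. The last policy is decentralized: a port needs its own kernel and memory, and the prices of its successors.

## 3 Decentralized Learning with Prices

Now suppose the kernels are unknown. The ports know $T$, $H$, upper bounds $K\le n$ on the numbers of ports and rows, and a number $B$ such that some solution of (1) has $\mathrm{sp}(h_s^\star)\le B$ for all $s$. Set
$$\Lambda=\min\{\sqrt H,K\},\qquad C=1+B,\qquad \iota=4\ln(4nHT),\qquad \eta=\frac1{HT},$$
$$\alpha=\frac1{16H\iota},\qquad \theta=\frac1{880\,CH\iota},\qquad \lambda=\min\Big\{\theta,\ \iota\sqrt{\tfrac{n}{T(1+B\Lambda)}}\Big\}.$$

**Local estimates.** Let $2^{j_0}$ be the least power of two that is at least $HT$. A port refreshes the empirical law $\hat P_z$ of a row when that row's use count reaches $1,2,4,\dots,2^{j_0}$. Let $N_z$ be the count at the last refresh. Define
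$$U_z(f)=\hat P_zf+\lambda\operatorname{Var}_{\hat P_z}(f)+\frac{2\iota}{\lambda N_z},$$
with $U_z=+\infty$ for an unused row.

**Price passing at handoffs.** Port $s$ holds a price $v(s)$, a potential $h_s$, and a possibly outdated *quote* $q_s(s')$ for each successor's price. Terminal quotes equal the terminal prices. Write $f_s(s',\ell')=q_s(s')+h_s(\ell')$.

> **Algorithm 1: PricePass, at port $s$**
>
> Initialize $v(s)=1$, $h_s\equiv B$, and $q_s(s')=1$ for all ports $s'$. When invoked with memory $\ell$:
>
> 1. Take an action maximizing $U_{(s,\ell,a)}(f_s)$ and observe $(s',\ell')$. Refresh the row's estimate if it is due.
> 2. If $s'$ is a port, it returns its current price. Suppose this is the $j$-th handoff from $s$ to $s'$. Overwrite $q_s(s')$ if $j=1$, or if $j$ is at least $1+\alpha$ times the index of the previous overwrite.
> 3. If an estimate was refreshed or a quote overwritten, **repair**. While some $u\in\mathcal L_s$ satisfies
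> $$v(s)+h_s(u)>\max_aU_{(s,u,a)}(f_s)+2\eta,$$
> do the following, updating $f_s$ each time:
>    - if $h_s(u)\ge\eta$, lower $h_s(u)$ by $\eta$;
>    - otherwise, lower $v(s)$ by $\eta$ and reset $h_s\equiv B$.

The only message is the price in step 2. A price can fall only when it exceeds $\eta$, so prices stay positive. Each port therefore runs at most $(1+1/\eta)(1+LB/\eta)$ loop iterations in total.

Several ingredients are borrowed: monotone variance bonuses [16], a constraint on the span [17], geometric stages [18], and a repair loop modeled on progress measures for energy games [19].

## 4 Finite-Sample Regret

### 4.1 Assumptions

Let $\mathcal W(K,n,H,B)$, with $K\le n$, be the class of keyed workflows that

- have at most $K$ ports and $n$ rows,
- satisfy Assumption 1, and
- admit a solution of (1) with all spans at most $B$.

By Theorem 1, $B=\max_sD_s$ is always valid. Memoryless workflows have $B=0$.

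### 4.2 Regret theorems

**Theorem 2 (Upper bound).** *For every workflow in $\mathcal W(K,n,H,B)$, all initial memories and every $T\ge1$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)=O\Big(\iota\sqrt{nT(1+B\Lambda)}\;+\;nKL(1+B)H\iota^3\Big).$$

**Theorem 3 (Lower bound).** *There are universal constants $c,c_0>0$ with the following property. Let $H\ge4$, $n\ge\max\{K,c_0\}$ and $T\ge c_0\,n(1+B\Lambda)$. Every learner, even a centralized one that observes all memories, has*
$$\mathrm{Reg}(T)\ge c\sqrt{nT(1+B\Lambda)}$$
*on some workflow in $\mathcal W(K,n,H,B)$.*

**Proof outline.** The proofs are in Appendices B and C. They rest on three observations.

(i) *Prices are martingales on average at each port.* Given the memory, the price along a task can drift strongly. Summed over the visits to one port, however, that drift telescopes through the potential. This yields a Tanaka-type inequality. Per task, squared price increments sum to $O(1)$ and absolute increments sum to $O(\Lambda)$.

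(ii) *Potentials pay for absolute increments.* Their total variance is $O(B)$ per unit of absolute price movement. This gives variance $O(1+B\Lambda)$ per task. A line of $\Theta(\Lambda)$ ports, whose memories push the task left or right, shows that the resulting regret bound is tight.

(iii) *Outdated quotes cost little.* Apply the same inequality to the excess of learned prices over true prices, with an entropy function. It bounds the total excess by $O(H\iota)$ times the accumulated error. Updating quotes on a grid of ratio $1+\alpha$ then costs only a fraction of that error.

### 4.3 Discussion of the bounds

**Memory introduces a fourth root of the horizon.** Under the conditions of Theorem 3, the two bounds agree up to logarithms once $T$ exceeds a fixed polynomial in $n$, $H$ and $1+B$. If also $K\ge\sqrt H$ and $B\ge H^{-1/2}$, the minimax regret is
$$\widetilde\Theta\big(H^{1/4}\sqrt{nBT}\big).$$
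This holds although each task pays at most one. The horizon dependence is statistical, since the lower bound allows centralization.

**Comparison with earlier bounds.** For $K=H=1$, the model is an average-reward MDP, and the leading term is the known rate $\sqrt{n(1+B)T}$ [13–15]. For $B=0$, it is the horizon-free rate $\sqrt{nT}$ [16]. We do not match the best lower-order terms in these special cases.

In general, the joint process has $K\prod_s|\mathcal L_s|$ states, and Theorem 2 depends only on local sizes. Unlike the bound of [1], it has no error floor and no mixing time. The analysis in [1] allows neural approximation and a latent task state, which ours does not.

## 5 Two Examples

We report no experiments. Two exact calculations show what the method changes and where it stops.

### 5.1 Passing $Q$-values can prevent investment in memory

Two ports alternate, and each invocation ends the task with probability $1/H$. Port 2 is memoryless, and a task that ends there fails. Tasks start at port 1, whose memory is *cold* initially and can become *warm*. It has two actions.

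- *Use* keeps the memory. If the task ends, it succeeds with probability $\epsilon\in(0,1)$ when cold and probability $1$ when warm.
- *Switch* flips the memory. If the task ends, it fails.

System (1) is solved by
$$v^\star(1)=\frac1{2-1/H},\qquad v^\star(2)=\Big(1-\frac1H\Big)v^\star(1),\qquad h_1^\star(\text{warm})-h_1^\star(\text{cold})=\frac1H.$$
The maximizing policy switches once and then uses. It succeeds with probability at least $1/2-1/H$ on the very first task.

Now apply the IC-$Q$ target, reward plus discounted successor value, to these actions. At any tabular fixed point,
$$Q_1(\ell,a)=r(\ell,a)/H+(1-1/H)\,b,$$
where $r$ is the success probability on termination and $b$ is port 2's single value. Since $b$ does not depend on $(\ell,a)$, *use* is strictly preferred when cold. The greedy policy never warms up and succeeds with probability at most $\epsilon$. This is consistent with [1], whose AIS term is not small here.

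### 5.2 Shared memory can break separation

A dispatcher sends one of $k$ kinds of artifact to a worker. The worker's $k$ ports share one memory, which is uniform on $\{1,\dots,k\}$ and redrawn after every invocation. The task succeeds exactly when the artifact matches the memory.

Conditional on reaching the worker, an omniscient controller always succeeds. A dispatcher acting on its own history succeeds with probability $1/k$. The loss is linear in $T$, so keying cannot simply be dropped from Theorem 1.

## 6 Conclusion

For finite workflows with keyed, communicating memories, hiding private state costs only a bounded number of successes. Given a span bound, one price per handoff also attains the centralized minimax regret, up to logarithms and a lower-order term. It remains open to remove the need to know $B$, to sharpen the lower-order term, and to characterize the shared memories that still allow separation.

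## Appendix A: Proof of Theorem 1

Throughout the appendices, step $t$ uses row $z_t=(s_t,\ell_t,a_t)$ and has outcome $(s_t',\ell_t')$. Write $\Delta_t=\Delta(z_t)$. The symbols $\mathbb E_t$ and $\operatorname{Var}_t$ condition on the history and on $z_t$.

The expected number of steps in $T$ tasks is at most $HT$. All summands below are bounded, so replacing them by their conditional expectations is justified.

**Part (a).** We use the following facts about finite communicating MDPs [20, Chapters 8–9]. The optimal gain $G$ does not depend on the initial state. The equation $g+h=\max_a(r+Ph)$ is solvable exactly when $g=G$. The inequality $g+h\ge\max_a(r+Ph)$ implies $g\ge G$.

For a price vector $v$, let $G_s(v)$ be the optimal gain of the MDP on $\mathcal L_s$ with one-step reward $v(s')$. The map $G$ is monotone and preserves $[0,1]^{\mathcal S}$.

Replacing $v$ by $w$ changes each expected reward by at most $(1-1/H)\|v-w\|_\infty$. Hence $G$ is a contraction, with a unique fixed point $v^\star\in[0,1]^{\mathcal S}$. The local optimality equations at $v^\star$ are exactly (1), and every solution of (1) has $v=G(v)$.

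A feasible point of the linear program satisfies $v\ge G(v)$. Iterating gives $v\ge v^\star$.

Finally, (1) gives $h_s^\star(\ell)\ge\mathbb E h_s^\star(\ell')-1$ for every action. Follow a policy that reaches a maximizer of $h_s^\star$ in at most $D_s$ expected invocations. This yields $\mathrm{sp}(h_s^\star)\le D_s$.

**Part (b).** Sum the definition of $\Delta_t$ over all steps. Prices telescope within each task. Potentials telescope within each port, because its memory is frozen between invocations. Thus
$$\mathbb E[\text{successes}]=T\rho\cdot v^\star+\sum_s\mathbb E\big[h^\star_s(\ell_s^{\rm start})-h^\star_s(\ell_s^{\rm end})\big]-\mathbb E\sum_t\Delta_t. \tag{2}$$
For fixed initial memories, the middle term lies in a fixed interval of length $S$ that contains zero. Gaps are nonnegative, and a maximizing policy has no gaps. Therefore $\mathrm{OPT}(T)-T\rho\cdot v^\star$ lies in the same interval. Both inequalities follow. ∎

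## Appendix B: Proof of Theorem 2

Normalize $h^\star_s$ to take values in $[0,B]$, and put $T'=T+KB$. By (2), every controller satisfies
$$\mathbb E\sum_t\Delta_t\le T'. \tag{3}$$
The same argument proves (3) from any intermediate configuration with at most $T$ tasks left.

For a convex $\psi$ with chosen subgradients $\psi'$, write
$$\mathrm{Br}_\psi(y,x)=\psi(y)-\psi(x)-\psi'(x)(y-x)\ge0.$$
We will also use that, for a number $x$ and a random variable $Y$, both in $[0,b]$,
$$\operatorname{Var}(Y)\le \mathbb EY^2-x^2+2b\,(x-\mathbb EY)_+. \tag{4}$$

### B.1 Total variance

**Lemma 1.** *Every controller satisfies $\mathbb E\sum_t\operatorname{Var}_t(f^\star_{s_t})\le(8+22B\Lambda)T'$.*

*Proof.* Let $d_t=v^\star(s_t')-v^\star(s_t)$. By the definition of the gap,
$$h^\star_{s_t}(\ell_t)-\mathbb E_th^\star_{s_t}(\ell_t')=\mathbb E_td_t+\Delta_t. \tag{5}$$
Summing over the visits to one port $s$ gives
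$$-\mathbb E\sum_{t:s_t=s}d_t\le B+\mathbb E\sum_{t:s_t=s}\Delta_t.$$

Let $\psi$ be convex on $[0,1]$ with subgradients in $[0,b]$. The weight $\psi'(v^\star(s))$ is constant over the visits to $s$. The increments of $\psi(v^\star)$ sum to at most $b$ per task. Using (3),
$$\mathbb E\sum_t\mathrm{Br}_\psi\big(v^\star(s_t'),v^\star(s_t)\big)\le bT+b(KB+T')=2bT'. \tag{6}$$

Taking $\psi(x)=x^2$ gives $\mathbb E\sum d_t^2\le4T'$. By Cauchy–Schwarz, $\mathbb E\sum|d_t|\le2\sqrt H\,T'$.

Next take $\psi(x)=\sum_s(x-v^\star(s))_+$, giving each summand subgradient $1/2$ at its kink. Here $b=K$. The summand for $s_t$ contributes $|d_t|/2$ to the divergence, so $\mathbb E\sum|d_t|\le4KT'$. Together, the two bounds give $\mathbb E\sum|d_t|\le4\Lambda T'$.

Apply (4) and (5), and telescope the squared potentials at each port:
$$\mathbb E\sum_t\operatorname{Var}_t\big(h^\star_{s_t}(\ell'_t)\big)\le KB^2+2B(4\Lambda T'+T')\le 11B\Lambda T'.$$
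Conclude with $\operatorname{Var}_t(f^\star_{s_t})\le2\mathbb E_td_t^2+2\operatorname{Var}_t(h^\star_{s_t}(\ell_t'))$. ∎

### B.2 Concentration

Each row has at most $M=(K+2)L\le3n^2$ outcomes. The following treatment of the data-dependent function $f$ follows [21].

**Lemma 2.** *With probability at least $1-1/T$, every estimate ever installed satisfies both inequalities below. Here $z$ is a row of port $s$, $f$ is any function with values in $[0,C]$, and variances are under $P_z$:*
$$U_z(f_s^\star)\ge P_zf_s^\star, \tag{7}$$
$$U_z(f)-P_zf\le5\lambda\operatorname{Var}(f_s^\star)+5\theta\operatorname{Var}(f-f_s^\star)+\frac{3\iota}{\lambda N_z}+\frac{2M\iota}{\theta N_z}. \tag{8}$$

*Proof.* Generate the successive outcomes of each row in advance as an i.i.d. sequence. Fix a row and a sample size $N=2^j$, and drop subscripts. Put $X=f^\star-Pf^\star$, so $|X|\le C$. Note that $\lambda\le\theta\le1/(2C)$.

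For $|y|\le1/2$ we have $e^{-y-y^2}\le1-y$ and $e^y\le1+y+y^2$. Exponential Markov inequalities therefore give
$$\hat P(X+\lambda X^2)\ge-\frac{\iota}{\lambda N},\qquad \hat PX\le\lambda PX^2+\frac{\iota}{\lambda N}.$$
Hoeffding's and Bernstein's inequalities give
$$(\hat PX)^2\le \frac{C^2\iota}{N},\qquad |\hat P(o)-P(o)|\le\sqrt{\frac{2P(o)\iota}{N}}+\frac{\iota}{N}\quad\text{for every outcome }o.$$
These four statements fail with total probability at most $(4+2M)e^{-\iota}$. There are at most $n(j_0+1)\le2nHT$ estimates. A union bound gives failure probability at most $20n^3HTe^{-\iota}\le1/T$.

For (7), use the first and third statements in
$$U(f^\star)-Pf^\star=\hat P(X+\lambda X^2)-\lambda(\hat PX)^2+\frac{2\iota}{\lambda N}.$$

For (8), let $g=f-f^\star$, so $|g-Pg|\le2C$. The fourth statement and the AM–GM inequality give
$$(\hat P-P)g\le\theta\operatorname{Var}(g)+\frac{M\iota}{2\theta N}+\frac{2CM\iota}{N}.$$
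The fourth statement also gives $\hat P(o)\le2P(o)+2\iota/N$. Hence
$$\operatorname{Var}_{\hat P}(f)\le\hat P(f-Pf)^2\le4\operatorname{Var}(f^\star)+4\operatorname{Var}(g)+\frac{2C^2M\iota}{N}.$$
Substitute these bounds and the second statement into
$$U(f)-Pf=\hat PX+(\hat P-P)g+\lambda\operatorname{Var}_{\hat P}(f)+\frac{2\iota}{\lambda N}.\qquad∎$$

Let $\tau$ be the last step of task $T$, or the first step that installs an estimate violating Lemma 2, whichever comes first. The event $\{t\le\tau\}$ is determined before step $t$. From now on, sums run over $t\le\tau$.

### B.3 Optimism

**Lemma 3.** *At the start of every step $t\le\tau$, all prices and quotes are at least the corresponding true prices.*

*Proof.* The map $U_z$ is monotone on functions with values in $[0,C]$. Indeed, its derivative in coordinate $o$ is
$$\hat P_z(o)\big(1+2\lambda(f(o)-\hat P_zf)\big)\ge0.$$

We show that every loop iteration preserves two properties at each port:

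- $v(s)\ge v^\star(s)$;
- if $v(s)<v^\star(s)+\eta$, then $h_s\ge h^\star_s$.

Both hold initially. Quotes are earlier prices, so they inherit the first property.

Suppose $v(s)\ge v^\star(s)+\eta$. Lowering a potential affects neither property. Lowering the price preserves the first, and the reset $h_s\equiv B$ ensures the second.

Otherwise $f_s\ge f_s^\star$. Monotonicity and (7) give
$$\max_aU_{(s,u,a)}(f_s)\ge v^\star(s)+h_s^\star(u).$$
A violation at $u$ then forces $h_s(u)>h^\star_s(u)+\eta\ge\eta$. So the loop lowers $h_s(u)$, leaves it above $h_s^\star(u)$, and does not change the price. ∎

### B.4 Accumulated error

Using the values held at the start of step $t$, define
$$e_t=v(s_t)-v^\star(s_t),\qquad e_t'=v(s_t')-v^\star(s_t'),\qquad \tilde e_t=q_{s_t}(s_t')-v^\star(s_t'),$$
$$k_t=(h_{s_t}-h_{s_t}^\star)(\ell_t),\qquad k_t'=(h_{s_t}-h_{s_t}^\star)(\ell_t').$$
Prices only decrease. Lemma 3 therefore gives $0\le e_t\le1$ and $0\le e_t'\le\tilde e_t\le1$. Also $|k_t|,|k_t'|\le B$.

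Let $N_t=\max\{N_{z_t},1\}$ and
$$\beta_t=5\lambda\operatorname{Var}_t(f_{s_t}^\star)+5\theta\operatorname{Var}_t(\tilde e_t+k_t')+\frac{3\iota}{\lambda N_t}+\frac{2M\iota}{\theta N_t}+2\eta.$$
The exit condition of the repair loop, the choice of action and (8) give
$$v(s_t)+h_{s_t}(\ell_t)\le P_{z_t}f_{s_t}+\beta_t.$$
For an unused row this also holds, because $\beta_t\ge C$. Subtracting the definition of $\Delta_t$ yields
$$e_t+k_t+\Delta_t\le\mathbb E_t[\tilde e_t+k_t']+\beta_t. \tag{9}$$

Let $J$ be $K$ plus the number of repairs through the end of step $\tau$. Split each port's invocations into blocks at its repairs. There are at most $J$ blocks. Within a block, $e_t$ is constant and $\sum(k_t'-k_t)$ telescopes to at most $2B$. Define the finite quantity
$$Z=\mathbb E\Big[\sum_t(\beta_t+\tilde e_t-e_t')+(1+2B)J\Big].$$

**Lemma 4.** *We have $\mathbb E\sum_t\Delta_t\le Z$ and $\mathbb E\sum_t\tilde e_t\le4H\iota Z$.*

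*Proof.* Let $\psi$ be convex on $[0,1]$, with $\psi(0)=0$ and $0\le\psi'\le b$.

If step $t$ ends a task, then $e_t'=0$. Otherwise $e_t'=e_{t+1}$, unless a repair intervenes. Allowing also for the last step,
$$\sum_t\big(\psi(e_t')-\psi(e_t)\big)\le bJ. \tag{10}$$
Multiply (9) by $\psi'(e_t)$, which is constant on blocks. Sum over $t$ and add (10) to obtain
$$\mathbb E\sum_t\big[\mathrm{Br}_\psi(e_t',e_t)+\psi'(e_t)\Delta_t\big]\le bZ. \tag{11}$$
The choice $\psi(e)=e$ proves the first claim.

Now take $\psi(e)=(e+\eta)\ln(1+e/\eta)-e$. Then $\psi'(e)=\ln(1+e/\eta)\le\iota$, and
$$\mathrm{Br}_\psi(0,e)=e-\eta\ln(1+e/\eta)\ge e/2-\eta.$$
Each step ends its task with probability at least $1/H$. Since $\beta_t\ge2\eta$, (11) gives
$$\mathbb E\sum_te_t\le2H\iota Z+2\eta\,\mathbb E\tau\le3H\iota Z.$$
Finally, (10) with $\psi(e)=e$ gives $\sum\tilde e_t\le\sum e_t+J+\sum(\tilde e_t-e_t')$. The last two terms have total expectation at most $Z$. ∎

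**Lemma 5.** *We have $\mathbb E\sum_t(\tilde e_t-e_t')\le\mathbb EJ+Z/4$ and $5\theta\,\mathbb E\sum_t\operatorname{Var}_t(\tilde e_t+k_t')\le Z/4$.*

*Proof.* Fix an ordered pair of ports. Let $c_1\ge c_2\ge\dots\ge0$ be the values of $e_t'$ at its successive handoffs.

At handoff $j\ge2$ we have $\tilde e_t=c_{\kappa(j)}$, where $\kappa(j)$ is the last overwrite before $j$. The update rule ensures $j-1\le(1+\alpha)\kappa(j)$. So at most $(1+\alpha)i$ indices $j\ge2$ have $\kappa(j)\le i$. Since the sequence is nonincreasing,
$$\sum_{j\ge2}c_{\kappa(j)}\le(1+\alpha)\sum_jc_j.$$
The first handoff contributes at most one, and it triggers a repair. Summing over pairs gives
$$\sum_t(\tilde e_t-e_t')\le J+\alpha\sum_t\tilde e_t.$$
Lemma 4 and the choice of $\alpha$ prove the first claim.

For the second, (9) implies $k_t-\mathbb E_tk_t'\le\mathbb E_t\tilde e_t+\beta_t$. Apply (4) to $k_t+B$ and $k_t'+B$, and telescope the squares within blocks:
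$$\mathbb E\sum_t\operatorname{Var}_t(k_t')\le4B^2\,\mathbb EJ+4B\,\mathbb E\sum_t(\tilde e_t+\beta_t)\le22BH\iota Z.$$
Also $\operatorname{Var}_t(\tilde e_t)\le\mathbb E_t\tilde e_t$. Therefore
$$\mathbb E\sum_t\operatorname{Var}_t(\tilde e_t+k_t')\le(8+44B)H\iota Z\le44CH\iota Z.$$
The choice of $\theta$ finishes the proof. ∎

### B.5 Completing the proof

Until its estimate is frozen for good, a row contributes at most $j_0+1\le\iota$ to $\sum1/N_t$. Each later use contributes at most $1/(HT)$. Thus
$$\mathbb E\sum_t\frac1{N_t}\le2n\iota.$$
Each ordered pair of ports has at most $1+\ln\tau/\ln(1+\alpha)$ overwrites. By Jensen's inequality,
$$\mathbb EJ=O(n\iota+K^2H\iota^2).$$

Insert Lemmas 1 and 5 into the definition of $Z$:
$$\frac Z2\le5\lambda(8+22B\Lambda)T'+\frac{6n\iota^2}{\lambda}+\frac{4nM\iota^2}{\theta}+2+2C\,\mathbb EJ.$$
We have $\lambda(1+B\Lambda)\le1$, so the part of the first term coming from $KB$ is $O(KB)$. Substituting the parameters gives
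$$Z=O\big(\iota\sqrt{nT(1+B\Lambda)}+nKLCH\iota^3\big).$$

Steps after $\tau$ occur with probability at most $1/T$. By (3), their gaps contribute at most $T'/T\le1+KB$ in expectation. Theorem 1 and Lemma 4 now give $\mathrm{Reg}(T)\le Z+1+2KB$. ∎

## Appendix C: Proof of Theorem 3

Let $m$ be the largest even integer not exceeding $\min\{\sqrt H,\,K+1,\,n/10^5\}$. For large $c_0$ we have $m\ge2$ and $\Lambda/(2\cdot10^5)\le m\le2\Lambda$.

If $mB<2$, then $1+B\Lambda=O(1)$. A single memoryless port whose $n$ actions end the task is a Bernoulli bandit. Its minimax regret is $\Omega(\sqrt{nT})$ for $T\ge n$ [22], which settles this case. Assume from now on that $mB\ge2$.

### C.1 Construction

We place a version of the two-state gadget of [12] at each point of a line. Set
$$A=\Big\lfloor\frac{n}{2(m-1)}\Big\rfloor,\qquad \xi=\frac1{m^2},\qquad \delta=\frac{1-\xi}{mB},\qquad R=200mT,\qquad \epsilon=\frac1{40000}\sqrt{\frac{A}{\delta R}}.$$
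For large $c_0$, the hypotheses give
$$A\ge40000,\qquad \frac n4\le mA\le n,\qquad \delta\le\frac12,\qquad \frac1\delta\le\frac T{36},\qquad m\epsilon\le1.$$
Moreover $\epsilon=\Theta(\sqrt{AB/T})$.

The ports are $1,\dots,m-1$. Identify position $0$ with failure and position $m$ with success. Tasks start at $m/2$. Each port $s$ has memory $\ell\in\{-1,+1\}$ and $A$ actions, one of which, $a_s$, is special. An invocation has two independent effects.

- With probability $\xi\ge1/H$ the task ends, and it then succeeds with probability $s/m$. Otherwise it moves to $s+\ell$.
- The memory flips with probability $\delta$. The exception is a *mistake*, meaning that $\ell=-1$ and $a\ne a_s$. After a mistake it flips with probability $(1-\epsilon)\delta$.

Since $\delta B=(1-\xi)/m$, system (1) is solved by
$$v^\star(s)=s/m,\qquad h_s^\star(+1)=B,\qquad h_s^\star(-1)=0.$$
So the workflow belongs to $\mathcal W(K,n,H,B)$. Each mistake has gap $\epsilon\delta B\ge3\epsilon/(4m)$.

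### C.2 Every controller spreads its visits

Let $x_s^\pm$ be the expected number of visits to $s$ with memory $\pm1$. Let $x\le m^2T$ be the expected total number of steps.

At each port, the numbers of flips in the two directions differ by at most one. Hence
$$-\epsilon x_s^--\frac1\delta\le x_s^+-x_s^-\le\frac1\delta,\qquad\text{and so}\qquad \sum_s|x_s^+-x_s^-|\le\frac xm+\frac{mT}{36}. \tag{12}$$
If $\psi$ vanishes at $0$ and $m$, telescoping within tasks gives
$$\mathbb E\sum_{\rm tasks}\psi(\text{start})=\sum_{y,\ell}x_y^\ell\Big[\xi\psi(y)+(1-\xi)\big(\psi(y)-\psi(y+\ell)\big)\Big]. \tag{13}$$

First take $\psi(y)=y(m-y)$. Then $\psi(y)-\psi(y+\ell)=1-\ell(m-2y)$ and $\xi\psi\le1/4$. Equations (12) and (13) give
$$\frac{m^2T}4\le\frac54x+x+\frac{m^2T}{36}.$$
Thus $x\ge8m^2T/81$, and
$$\sum_sx_s^-\ge\frac12\Big(x-\frac{mT}{36}\Big)\ge\frac{m^2T}{25}. \tag{14}$$

Next fix $s$ and take the tent $\psi(y)=\min\{y(m-s),\,s(m-y)\}/m$, which is at most $m/4$. Consider the sums $\sum_\ell x_y^\ell(\psi(y)-\psi(y+\ell))$.

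- At $y=s$, the sum is at least $x_s^--|x_s^+-x_s^-|$.
- At $y\ne s$, it is at least $-|x_y^+-x_y^-|$.

Since $\xi\le1/4$, we obtain
$$x_s^-\le\frac{mT}3+\frac xm+\frac{mT}{36}\le2mT. \tag{15}$$
This argument works from any configuration with at most $T$ tasks left.

Let $Y_s$ be the number of visits to $s$ with memory $-1$. Apply (15) after the $R$-th such visit, and then use Markov's inequality:
$$\mathbb E(Y_s-R)_+\le2mT\,\mathbb P(Y_s\ge R)\le\frac{(2mT)^2}{R}=\frac{mT}{50}.$$
Together with (14), this gives
$$\sum_s\mathbb E\min\{Y_s,R\}\ge\frac{m^2T}{50} \tag{16}$$
for every controller and every choice of special actions.

### C.3 The special actions are hard to find

Choose the $a_s$ independently and uniformly. Fix a port $s$ and the special actions of all other ports. Let $X_a$ count the plays of $a$ among the first $R$ visits to $s$ with memory $-1$.

Write $\mathbb E_a$ for the instance with $a_s=a$. Write $\mathbb E_0$ for the instance in which port $s$ has no special action. Consider the full history, stopped after the $R$-th such visit or at the end of the run. By the chain rule, the KL divergence from its law under $\mathbb E_0$ to its law under $\mathbb E_a$ is
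$$\mathbb E_0[X_a]\cdot\mathrm{kl}\big((1-\epsilon)\delta,\,\delta\big)\le2\epsilon^2\delta\,\mathbb E_0X_a.$$
Pinsker's inequality, Cauchy–Schwarz and $\sum_aX_a\le R$ give
$$\frac1A\sum_a\mathbb E_aX_a\le\frac RA+R\epsilon\sqrt{\frac{\delta R}{A}}\le\frac{R}{20000}=\frac{mT}{100}.$$

Sum this over the ports and compare with (16). For some choice of special actions, the expected number of mistakes is at least $m^2T/100$. By Theorem 1,
$$\mathrm{Reg}(T)\ge\frac{3\epsilon}{4m}\cdot\frac{m^2T}{100}-mB=\Omega\big(m\sqrt{ABT}\big)-mB.$$
Since $T\ge c_0B$, the second term is at most half the first when $c_0$ is large. Finally, $mA\ge n/4$ and $mB=\Omega(1+B\Lambda)$, so
$$\mathrm{Reg}(T)=\Omega\big(\sqrt{nT(1+B\Lambda)}\big).\qquad∎$$
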